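\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\hsp}{hsp}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ord}{ord}

\title{Homomorphic Sensing of Point Clouds:\\ $d\log_2(2n)$ Unlabeled Projections Determine $n$ Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ unknown vectors in dimension $d$ are measured by the same $m$ linear functionals, and that each functional reports its $n$ values in an unknown order. Real phase retrieval is an instance with $n=2$. The general problem arises in mixed linear regression, discrete tomography and permutation-invariant learning. We prove that $m\ge d\log_2(2n)$ generic functionals determine every such cloud of vectors. No choice of $(d-1)\lfloor\log_2(2n)\rfloor$ functionals does, so the bound is asymptotically optimal as $d,n\to\infty$. This closes the exponential gap in $n$ for the injectivity of sorting-based embeddings. In the plane it shows that $m$ discrete X-rays determine exponentially many points, settling the order of growth in a problem of Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y and \v{S}kovro\v{n}. The main tool is a sharp entropy inequality for generic projections. We also treat sparse vectors, missing and corrupted entries, and polynomial-time recovery.
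\end{abstract}

\noindent\emph{Keywords:} homomorphic sensing, unlabeled sensing, real phase retrieval, mixed linear regression, discrete tomography, polynomial method.

\section{Introduction}

\subsection{The homomorphic sensing property for point clouds}

Let $\bbH$ be $\bbR$ or $\bbC$, and let $A\in\bbH^{m\times d}$ have rows $a_1^\top,\dots,a_m^\top$. An \emph{$n$-point cloud} is a multiset $\{x_1,\dots,x_n\}$ in $\bbH^d$. Its \emph{data} are the $m$ multisets
\[
\{a_j^\top x_1,\dots,a_j^\top x_n\},\qquad j=1,\dots,m.
\]
We know which functional produced a value, but not which point did.

\begin{definition}
For $\cX\subset\bbH^d$, we say that $\hsp_n(\cX,A)$ holds if any two $n$-point clouds in $\cX$ with the same data are equal.
\end{definition}

Homomorphic sensing \cite{TP,PT} asks when a signal is determined by its image under an unknown member of a finite family of linear maps. Here the signal is a matrix $X\in\bbH^{n\times d}$, wanted up to the order of its rows. The maps are $X\mapsto(\Pi_1Xa_1,\dots,\Pi_mXa_m)$, for permutation matrices $\Pi_j$. We ask how large $m$ has to be. Table \ref{tab} lists the results.

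\begin{table}[h]
\centering
\begin{tabular}{ll}\toprule
Theorem \ref{thm:main} & all clouds in $\bbH^d$, from $d\log_2(2n)$ generic functionals\\
Theorem \ref{thm:ent} & the underlying entropy inequality, with optimal constant\\
Theorem \ref{thm:sparse} & clouds of $k$-sparse vectors, from $6k\log_2(2n)$ generic functionals\\
Theorem \ref{thm:robust} & global stability under missing and corrupted entries\\
Theorem \ref{thm:alg} & polynomial-time recovery from $O(d\log d\log n)$ functionals\\ \bottomrule
\end{tabular}
\caption{Summary of results.}\label{tab}
\end{table}

\subsection{Examples and related work}

The data of the real cloud $\{x,-x\}$ are equivalent to the magnitudes $|a_j^\top x|$. Thus \emph{real phase retrieval}, whose threshold is $2d-1$ \cite{BCE}, is a special case of $n=2$.

For general $n$ the model was called \emph{correspondence retrieval} by Andoni, Hsu, Shi and Sun \cite{AHSS}. It is a mixture of $n$ linear regressions in which every covariate yields all $n$ responses, without labels. They recover a cloud that is fixed before $A$ is drawn. We require one $A$ to work for all clouds.

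In \emph{discrete tomography} one has $d=2$, and the data are called discrete X-rays. Any $n+1$ distinct directions determine $n$ points \cite{Renyi}. Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y and \v{S}kovro\v{n} \cite{MPS} studied the largest number $F(m)$ such that some $m$ directions determine every planar set of at most $F(m)$ points. They proved
\begin{equation}\label{eq:MPS}
2^{\Omega(m/\log m)}\le F(m)\le O(1.81712^m),
\end{equation}
which leaves open whether $F$ grows exponentially.

In \emph{permutation-invariant learning}, Balan, Haghani and Singh \cite{BHS} represent $X\in\bbR^{n\times d}$ by sorting each column of $XA^\top$. This embedding is injective on clouds exactly when $\hsp_n(\bbR^d,A)$ holds. The number of generic functionals known to suffice went from $1+(d-1)n!$ in \cite{BHS} to $2nd+1$ in \cite{DG} and $n(d-1)+1$ in \cite{DWTFB}. The lower bound in \cite{DWTFB} has order $d\log n$.

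\subsection{Existing theory}

The theorem of Peng and Tsakiris \cite{PT}, which generalizes unlabeled sensing \cite{UHV}, gives unique recovery in a \emph{generic} subspace from twofold oversampling, under a codimension condition on the maps. Our subspace $\{XA^\top\}$ consists of $n$ copies of a single subspace, so that theorem does not apply. We will see that the oversampling factor $2$ is replaced by $\log_2(2n)$.

The lower bound in \eqref{eq:MPS} is the closest earlier result that we know. It comes from a lemma on edge-colored graphs, also used in \cite{Mat}, which costs a factor $\log\log n$ in the number of directions. For unit distances in typical norms, Alon, Buci\'c and Sauermann \cite{ABS} removed the corresponding factor and obtained the bound $\frac d2n\log_2n$. Theorem \ref{thm:ent} has the same shape. In their setting, however, each color is a single difference vector, whereas here it is a whole hyperplane of differences.

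Brakensiek, Chen, Dhar and Zhang \cite{BCDZ} use entropic Brascamp--Lieb inequalities to bound list sizes in list recovery. For random linear codes their results concern a length that is large compared with the list. Here $n$ may be exponential in $m$.

Our proof counts zeros of determinants of polynomials, a device familiar from the subspace designs of Guruswami and Kopparty \cite{GK}. It combines the counts by means of Fujishige's optimal base of a polymatroid \cite{Fuj}.

\section{Main Results}

Throughout, a statement holds for \emph{generic} $A$ if it holds whenever a certain nonzero integer polynomial in the entries of $A$ does not vanish. The polynomial depends only on the integer parameters of the statement. Hence a Gaussian matrix almost surely satisfies all such statements at once.

\subsection{Homomorphic sensing of a point cloud}

For a finitely supported $f:\bbH^d\to\bbC$, let $\pi_jf(c)=\sum_{p:\,a_j^\top p=c}f(p)$. If $f$ is the multiplicity function of a cloud, then $\pi_1f,\dots,\pi_mf$ are its data.

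\begin{theorem}[unique recovery]\label{thm:main}
Let $m\ge d\log_2(2n)$. Then $\hsp_n(\bbH^d,A)$ holds for generic $A\in\bbH^{m\times d}$. More generally, for generic $A$, if $f$ is supported on at most $2n$ points and $\pi_jf=0$ for all $j$, then $f=0$.
\end{theorem}

For $n=1$ the condition is $m\ge d$. For $n=2$ it is $m\ge2d$, the condition obtained for real phase retrieval in \cite{PT}. The following converse is the known cube construction \cite{MPS,DWTFB}.

\begin{prop}\label{prop:cube}
If $1\le m\le(d-1)\lfloor\log_2(2n)\rfloor$, then $\hsp_n(\bbH^d,A)$ fails for every $A$.
\end{prop}

Theorem \ref{thm:main} follows from a bound on how often the points of any configuration can have equal projections. Let $V$ be a nonempty finite set and let $x:u\mapsto x_u$ be a map on $V$. Its entropy is
\[
\Ent(x)=\sum_C\frac{|C|}{|V|}\log_2\frac{|V|}{|C|},
\]
where $C$ runs over the nonempty fibers of $x$. This is at most $\log_2|x(V)|$. If $x$ is vector-valued, a \emph{collision matching} for $a_j$ is a family of disjoint pairs $\{u,v\}\subset V$ with $x_u\ne x_v$ and $a_j^\top x_u=a_j^\top x_v$.

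\begin{theorem}[entropy inequality]\label{thm:ent}
Fix $m,d,N$ and let $A\in\bbH^{m\times d}$ be generic. Let $x:V\to\bbH^d$ be a nonconstant map with at most $N$ distinct values, and let $M_j$ be a collision matching for $a_j$. Then
\begin{equation}\label{eq:ent}
2\sum_{j=1}^m|M_j|<d\,|V|\Ent(x).
\end{equation}
\end{theorem}

\begin{prop}\label{prop:sharp}
For each $d\ge2$, the factor $d$ in \eqref{eq:ent} cannot be replaced by a smaller constant independent of $m$ and $N$.
\end{prop}

\subsection{Clouds of sparse vectors}

Let $\Sigma_k\subset\bbH^d$, with $k\le d$, be the subspace arrangement of vectors that have at most $k$ nonzero entries.

\begin{theorem}[sparse clouds]\label{thm:sparse}
If $m\ge6k\log_2(2n)$, then $\hsp_n(\Sigma_k,A)$ holds for generic $A\in\bbH^{m\times d}$.
\end{theorem}

The bound does not depend on $d$. For $k\ge2$ its order is optimal, by Proposition \ref{prop:cube} applied to $k$ fixed coordinates.

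\subsection{Missing and corrupted entries}

\begin{theorem}[global stability]\label{thm:robust}
Let $0<\delta<1$ and $m\ge\delta^{-1}d\log_2(2n)$. For generic $A$, every $f$ supported on at most $2n$ points satisfies
\[
(1-\delta)\|f\|_1\le\frac1m\sum_{j=1}^m\|\pi_jf\|_1\le\|f\|_1.
\]
In particular, suppose that an observation can be obtained from the data of each of two $n$-point clouds by changing at most $E$ of the $nm$ values. Then the clouds differ in at most $2E/((1-\delta)m)$ points.
\end{theorem}

Missing values are covered by filling them in arbitrarily.

\subsection{Applications}

Theorem \ref{thm:main}, Proposition \ref{prop:cube} and the upper bound in \eqref{eq:MPS} immediately give the following.

\begin{corollary}
i) $F(m)\ge\lfloor2^{m/2-1}\rfloor$, and hence $F(m)=2^{\Theta(m)}$.

ii) The least $m$ for which some sorting-based embedding of $n$-point clouds in $\bbR^d$ is injective satisfies
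\[
(d-1)\lfloor\log_2(2n)\rfloor<m\le\lceil d\log_2(2n)\rceil.
\]
It is $\Theta(d\log n)$ uniformly in $d,n\ge2$, and it is $(1+o(1))\,d\log_2n$ as $d,n\to\infty$.
\end{corollary}

With a few more functionals, recovery is also efficient.

\begin{theorem}[efficient recovery]\label{thm:alg}
There is a matrix with at most $d+d\lceil\log_2d\rceil\lceil2\log_2(2n)\rceil$ rows for which every $n$-point cloud in $\bbH^d$ can be computed from its data with $(nd)^{O(1)}$ arithmetic operations and equality tests.
\end{theorem}

Two finer questions remain. For fixed $d$ we locate the coefficient of $\log_2n$ only between $d-1$ and $d$. Also, Theorem \ref{thm:robust} concerns changed entries; we give no quantitative bound for small additive noise in all entries.

\section{Preliminaries}

For a nonzero rational function $D(s)$, let $\ord_tD$ be its order of vanishing at $s=t$. If a nonsingular square matrix of rational functions has no pole at $t$, then the order of its determinant at $t$ is at least its corank at $t$. Indeed, constant row operations make that many rows vanish at $t$.

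The next two lemmas are standard, and we prove them in \S\ref{sec:app}. The first passes from a generic matrix to a matrix of indeterminates.

\begin{lemma}\label{lem:generic}
Consider a finite homogeneous linear system in unknown vectors $p_1,\dots,p_N$ of length $d$, with coefficients in a polynomial ring $\mathbb{Z}[z]$ in several variables. There is a nonzero $G\in\mathbb{Z}[z]$ with the following property. If the system has a complex solution with distinct $p_i$ at some complex value of $z$ where $G\ne0$, then it has a solution with distinct $p_i\in\bbQ[z]^d$.
\end{lemma}

A set function $\rho$ is \emph{submodular} if $\rho(W\cup W')+\rho(W\cap W')\le\rho(W)+\rho(W')$. The rank of a set of vectors is an example. For $y:V\to\bbR$ we write $y(W)=\sum_{u\in W}y(u)$.

\begin{lemma}[cf.\ \cite{Fuj}]\label{lem:tight}
Let $\rho$ be submodular on the subsets of $V$, with $\rho(\varnothing)=0$ and $\rho(W)>0$ otherwise. Let $y$ maximize $\sum_u\ln y(u)$ among positive functions with $y(W)\le\rho(W)$ for all $W$. Then $y(W)=\rho(W)$ for every set of the form $W=\{u:y(u)\le\eta\}$.
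\end{lemma}

\section{Proofs}

The core of the paper is Proposition \ref{prop:core}. It implies Theorems \ref{thm:ent} and \ref{thm:sparse}, and Theorem \ref{thm:ent} implies the other theorems.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

Apply Theorem \ref{thm:ent} with $N=2n$. Let $S\subset\bbH^d$ have $2\le|S|\le2n$. Let $S_j$ be the set of points of $S$ that share their value under $a_j^\top$ with another point of $S$. We claim that, whatever $m$ is,
\begin{equation}\label{eq:set}
\sum_j|S_j|<d\,|S|\log_2|S|.
\end{equation}
Take $V=S\times\{0,1\}$ and $x_{(p,i)}=p$. For each fiber $\{p_1,\dots,p_b\}$ of $a_j^\top$ on $S$ with $b\ge2$, match $(p_i,0)$ with $(p_{i+1},1)$, with indices modulo $b$. This gives a collision matching of size $|S_j|$, and \eqref{eq:ent} becomes \eqref{eq:set}.

Suppose that $f\ne0$ has support $S$ with $|S|\le2n$, and that all $\pi_jf$ vanish. Then $S_j=S$ for all $j$, so $|S|\ge2$ and \eqref{eq:set} gives $m<d\log_2(2n)$. This is a contradiction. For the statement about clouds, let $f$ be the difference of their multiplicity functions. \qed

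\subsection{Proof of Theorem \ref{thm:ent}}\label{sec:ent}

A configuration that exists for generic directions still exists after the $j$th direction is changed. The changed configuration keeps the collisions of every other direction and loses those of the original $a_j$. We therefore get $m$ functions on $V$, each of which detects exactly one of the matchings. The following proposition, proved in \S\ref{sec:core}, shows that such functions force large entropy. Part ii) is needed only for Theorem \ref{thm:sparse}.

\begin{prop}\label{prop:core}
Let $t_1,\dots,t_m$ be distinct elements of a field $K$, and let $\cO\subset K(s)$ be the ring of rational functions with no pole at any $t_j$. Let $M_1,\dots,M_m$ be matchings on a finite set $V$, and put $e=\sum_j|M_j|$. Let $\xi_0,\dots,\xi_m:V\to\cO$ be nonconstant maps, all with the same fibers. Assume that for $\{u,v\}\in M_j$ and $0\le i\le m$,
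\begin{equation}\label{eq:detect}
\xi_i(u)-\xi_i(v)\text{ vanishes at }t_j\quad\Longleftrightarrow\quad i\ne j.
\end{equation}
\begin{enumerate}
\item[i)] If all $\xi_i(u)$ are polynomials of degree less than $d$, then $2e<d|V|\Ent(\xi_0)$.
\item[ii)] Suppose that for all $u,v\in V$ there is a nonzero polynomial $h_{uv}$ of degree at most $2k$ such that every $h_{uv}\cdot(\xi_i(u)-\xi_i(v))$ is a polynomial of degree less than $\deg h_{uv}$. Then $2e<6k|V|\Ent(\xi_0)$.
\end{enumerate}
\end{prop}

\emph{Step 1: indeterminate directions.} Consider all systems in at most $N$ unknown points that consist of equations $a_j^\top(p_i-p_{i'})=0$ and of equations saying that two points agree in a given coordinate. There are finitely many such systems. Apply Lemma \ref{lem:generic} to each, with $z$ the entries of $A$, and call $A$ generic if none of the resulting polynomials vanishes. We may then replace $A$ by a matrix of indeterminates, and $x$ by a map over $\bbQ[z]$ that has the same fibers and for which the $M_j$ are still collision matchings.

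Let $\gamma(s)=(1,s,\dots,s^{d-1})^\top$ and substitute
\[
a_j=\gamma(t_j)+\epsilon b_j,
\]
where $\epsilon$, the $t_j$ and the entries of the $b_j$ are new indeterminates. The entries of these $a_j$ are algebraically independent, so distinct points remain distinct. After clearing any denominators, $x$ takes values in $\bbQ[t,b,\epsilon]^d$. We prove \eqref{eq:ent} for such maps by induction on the number of their values.

\emph{Step 2: reduction at $\epsilon=0$.} Subtract one value of $x$ from all values, divide by the largest power of $\epsilon$ that divides all entries, and set $\epsilon=0$. The result is a nonconstant map $\bar x:V\to\bbQ[t,b]^d$, and $\bar x_u$ depends only on $x_u$. Let $\bar M_j$ consist of the pairs $\{u,v\}\in M_j$ with $\bar x_u\ne\bar x_v$. For these pairs,
\begin{equation}\label{eq:curve}
\gamma(t_j)^\top(\bar x_u-\bar x_v)=0.
\end{equation}

\emph{Step 3: changing one direction.} Let $\tau$ be one more indeterminate and let $K=\bbQ(t,b,\tau)$. Put $\bar x^{(0)}=\bar x$. For $i\ge1$, let $\bar x^{(i)}$ be obtained from $\bar x$ by renaming $t_i$ as $\tau$. Define
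\[
\xi_i(u)=\gamma(s)^\top\bar x^{(i)}_u.
\]
The coordinates of $\gamma(s)$ are linearly independent over $K$, so every $\xi_i$ has the same fibers as $\bar x$.

Let $\{u,v\}\in\bar M_j$. For $i\ne j$, the identity \eqref{eq:curve} remains true with $\bar x^{(i)}$ in place of $\bar x$. For $i=j$, the vector $\bar x^{(j)}_u-\bar x^{(j)}_v$ is nonzero and does not involve $t_j$, so its product with $\gamma(t_j)$ is nonzero. Thus \eqref{eq:detect} holds, and Proposition \ref{prop:core}~i) gives
\[
2\sum_j|\bar M_j|<d|V|\Ent(\bar x).
\]

\emph{Step 4: induction.} Every remaining pair lies inside a fiber $C$ of $\bar x$. The restriction $x|_C$ has fewer values than $x$, and if it is constant then $C$ contains no pair. Hence
\[
2\sum_j|M_j\setminus\bar M_j|\le d\sum_C|C|\Ent(x|_C).
\]
Add the last two inequalities and use the chain rule $|V|\Ent(x)=|V|\Ent(\bar x)+\sum_C|C|\Ent(x|_C)$. \qed

\subsubsection{Proof of Proposition \ref{prop:core}}\label{sec:core}

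Every monomial $\mu$ in $\xi_0,\dots,\xi_m$ defines a function $V\to\cO$. For $W\subset V$, let $E_\ell(W)\subset K(s)^W$ be the $K(s)$-span of the restrictions of the monomials of degree at most $\ell$. Let $r_\ell(W)$ be its dimension, with $r_{-1}=0$, and put
\[
g_\ell(W)=\sum_{i\le\ell}i\,\big(r_i(W)-r_{i-1}(W)\big),\qquad
\rho_q(W)=\sum_{i\ge0}\big(r_i(W)-r_{i-1}(W)\big)q^i.
\]
For nonempty $W$, $\rho_q(W)$ is a polynomial in $q$ with nonnegative coefficients and constant term $1$. It equals $1$ if $W$ lies in a fiber of $\xi_0$. For $0\le q<1$ we have $\rho_q=(1-q)\sum_\ell r_\ell q^\ell$, so $\rho_q$ is submodular. We write $\rho'_q$ for the derivative in $q$.

We first show that many matched pairs force the ranks $r_\ell$ to grow. We then integrate this information over $q$.

\medskip\noindent\emph{The determinant count.} Fix an ordered partition of $V$ into \emph{layers} $L_1,\dots,L_p$. Each pair of each matching distributes two units of charge. If its ends lie in the same layer, each end receives one unit. Otherwise the end in the later layer receives both. Let $\chi(v)$ be the total charge of $v$, so that
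\begin{equation}\label{eq:charge}
\sum_v\chi(v)=2e.
\end{equation}

Order $V$ layer by layer, and within each layer by nonincreasing $\chi$. Let $\lambda(v)$ be the least $\ell$ such that evaluation at $v$, as a functional on $E_\ell(V)$, is not a linear combination of evaluations at earlier elements. Put $\lambda(v)=\infty$ if there is no such $\ell$. Independence on $E_\ell(V)$ implies independence on $E_{\ell+1}(V)$. So for an initial segment $W$, the evaluations at
\[
R_\ell=\{v\in W:\lambda(v)\le\ell\}
\]
form a basis of the dual of $E_\ell(W)$. Moreover, evaluation at any $u\in W$ is a combination of evaluations at elements of $R_\ell$ that come no later than $u$. In particular, for $0<q<1$ and with $q^\infty=0$,
\begin{equation}\label{eq:greedy}
\rho_q(W)=\sum_{v\in W}q^{\lambda(v)}\quad\text{for every initial segment }W.
\end{equation}

Now let $W$ be one of the sets $W_i=L_1\cup\dots\cup L_i$. Choose sets of monomials $\cB_0\subset\cB_1\subset\cdots$ such that $\cB_\ell$ is a basis of $E_\ell(W)$ consisting of monomials of degree at most $\ell$. The degrees of the members of $\cB_\ell$ sum to $g_\ell(W)$. Let
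\[
D_\ell=\det\big(\mu(v)\big)_{v\in R_\ell,\ \mu\in\cB_\ell}\ne0,
\]
and let $\nu_{\ell,j}$ be the number of monomials in $\cB_\ell$ that involve $\xi_j$. Put
\[
\beta_\ell(W)=\sum_{j=1}^m\big(\ord_{t_j}D_\ell+\nu_{\ell,j}\big).
\]

\begin{lemma}\label{lem:det}
For every $\ell\ge0$ we have $\sum_{v\in R_\ell}\chi(v)\le\beta_\ell(W)+\beta_{\ell+1}(W)$.
\end{lemma}

\begin{proof}
Fix $j$. The space of pairs $(F,f)\in E_{\ell+1}(W)\oplus E_\ell(W)$ has the basis
\[
(\mu,0)\quad(\mu\in\cB_{\ell+1}),\qquad(\xi_j\mu,\mu)\quad(\mu\in\cB_\ell).
\]
Form the matrix whose columns are indexed by this basis and whose rows are the functionals $F(v)$ for $v\in R_{\ell+1}$ and $f(v)$ for $v\in R_\ell$. It is block triangular, with determinant $\pm D_{\ell+1}D_\ell$. List its rows by layer, with the rows $F(v)$ before the rows $f(v)$ in each layer.

For $u,v\in W$ define the functional
\[
\phi_{uv}(F,f)=F(v)-F(u)-\big(\xi_j(v)-\xi_j(u)\big)f(u).
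\]
Its values on the basis are
\begin{equation}\label{eq:phi}
\phi_{uv}(\mu,0)=\mu(v)-\mu(u),\qquad
\phi_{uv}(\xi_j\mu,\mu)=\xi_j(v)\big(\mu(v)-\mu(u)\big).
\end{equation}
Let $v\in R_\ell$ receive charge from a pair $\{u,v\}\in M_j$. Then $u\in W$, and we change rows as follows.
\begin{itemize}
\item If $u$ is in the same layer as $v$, replace the row $f(v)$ by $\phi_{vu}$.
\item If $u$ is in an earlier layer, replace $f(v)$ by $f(v)-f(u)$, and replace $F(v)$ by $\phi_{uv}$. The row $F(v)$ is present because $R_\ell\subset R_{\ell+1}$.
\end{itemize}
The number $c_j$ of replaced rows is the charge that $R_\ell$ receives from $M_j$.

Each new row is a multiple of the row it replaces, plus a $K(s)$-combination of original rows that come earlier in the list. In the first case this holds because $F(u)-F(v)$ is a combination of $F$-rows from the same or earlier layers. In the second it holds because $F(u)$ and $f(u)$ are combinations of rows from earlier layers. The multiplier is $1$ or $\xi_j(v)-\xi_j(u)$, and by \eqref{eq:detect} it does not vanish at $t_j$. So the new determinant has the same order at $t_j$ as $D_\ell D_{\ell+1}$.

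The new matrix has entries in $\cO$. If $\mu$ does not involve $\xi_j$ and $\{u,v\}\in M_j$, then $\mu(v)-\mu(u)$ vanishes at $t_j$, again by \eqref{eq:detect}. By \eqref{eq:phi}, at $s=t_j$ the $c_j$ new rows are therefore supported on a common set of $\nu_{\ell,j}+\nu_{\ell+1,j}$ columns. Comparing the order of the determinant with the corank gives
\[
\ord_{t_j}(D_\ell D_{\ell+1})\ge c_j-\nu_{\ell,j}-\nu_{\ell+1,j}.
\]
Sum over $j$.
\end{proof}

\noindent\emph{Choice of the layers.} For $0\le q\le1$ define
\[
\Phi(q)=\max\Big\{\sum_{v}\ln y(v):\ y>0,\ \ y(W)\le\rho_q(W)\text{ for all }W\subset V\Big\}.
\]
This function is nondecreasing, and $\Phi(0)=-|V|\ln|V|$. Every feasible $y$ has $y(C)\le1$ on each fiber $C$ of $\xi_0$, so $\Phi(1)\le-\sum_C|C|\ln|C|$. A nondecreasing function is differentiable almost everywhere, and the integral of its derivative is at most its increment. Hence
\begin{equation}\label{eq:integral}
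\int_0^1\Phi'(q)\,dq\le|V|\Ent(\xi_0)\ln2.
\end{equation}

Fix $q\in(0,1)$ at which $\Phi$ is differentiable, and let $y$ be the maximizer. Let $\eta_1<\dots<\eta_p$ be its values; they are at most $1$. We take the layers $L_i=y^{-1}(\eta_i)$. By Lemma \ref{lem:tight}, $y(W_i)=\rho_q(W_i)$. Put $w_i=1/\eta_i-1/\eta_{i+1}>0$ for $i<p$, and $w_p=1/\eta_p\ge1$. Then
\begin{equation}\label{eq:weights}
\frac1{y(v)}=\sum_{i:\,v\in W_i}w_i.
\end{equation}
If $\tilde y$ is feasible for another parameter $\tilde q$, then concavity of the logarithm gives
\[
\sum_v\ln\tilde y(v)\le\Phi(q)+\sum_v\frac{\tilde y(v)-y(v)}{y(v)}
\le\Phi(q)+\sum_iw_i\big(\rho_{\tilde q}(W_i)-\rho_q(W_i)\big).
\]
The right side is thus an upper bound for $\Phi(\tilde q)$, with equality at $\tilde q=q$. It follows that
\begin{equation}\label{eq:derivative}
\Phi'(q)=\sum_iw_i\,\rho'_q(W_i).
\end{equation}

Let $J$ be an initial part of the layer $L_i$, and put $W_0=\varnothing$. By \eqref{eq:greedy},
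\[
y(J)\le\rho_q(W_{i-1}\cup J)-\rho_q(W_{i-1})=\sum_{v\in J}q^{\lambda(v)}.
\]
Since $\chi$ is nonnegative and nonincreasing on $L_i$, summation by parts gives
\[
\sum_{v\in L_i}\chi(v)y(v)\le\sum_{v\in L_i}\chi(v)q^{\lambda(v)}.
\]
Next, multiply the inequality of Lemma \ref{lem:det} by $(1-q)q^\ell$ and sum over $\ell$. Its left side becomes $\sum_{v\in W}\chi(v)q^{\lambda(v)}$. Together with \eqref{eq:charge} and \eqref{eq:weights}, these two facts give
\begin{equation}\label{eq:master}
2e=\sum_iw_i\sum_{v\in W_i}\chi(v)y(v)
\le\sum_iw_i\,(1-q)\sum_{\ell\ge0}q^\ell\big(\beta_\ell(W_i)+\beta_{\ell+1}(W_i)\big).
\end{equation}

\medskip\noindent\emph{Proof of i).} The column of $D_\ell$ indexed by $\mu$ has entries of degree at most $(d-1)\deg\mu$ in $s$. So $D_\ell$ has at most $(d-1)g_\ell(W)$ zeros, counted with multiplicity. Also $\sum_j\nu_{\ell,j}\le g_\ell(W)$. Therefore $\beta_\ell(W)\le d\,g_\ell(W)$.

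For $W=V$ we may put $\xi_0$ in $\cB_1$, because it is nonconstant. This monomial is counted by no $\nu_{\ell,j}$, so $\beta_{\ell+1}(V)\le d\,g_{\ell+1}(V)-1$. The definitions give
\[
(1-q)\sum_\ell g_\ell q^\ell=q\rho_q',\qquad(1-q)\sum_\ell g_{\ell+1}q^\ell=\rho'_q.
\]
Now \eqref{eq:derivative}, \eqref{eq:master} and $w_p\ge1$ yield
\[
2e+1\le d(1+q)\Phi'(q).
\]
Divide by $1+q$ and integrate over $(0,1)$. By \eqref{eq:integral}, $2e+1\le d|V|\Ent(\xi_0)$.

\medskip\noindent\emph{Proof of ii).} Let $u$ be the first element of $V$ in the chosen order. Replace each $\xi_i$ by $\xi_i-\xi_i(u)$. This preserves the hypotheses and the spaces $E_\ell$. The row of $u$ in $D_\ell$ is now $(1,0,\dots,0)$, so we may delete it together with the column of the monomial $1$.

Multiply each remaining row $v$ by $h_{uv}^\ell$. The entry in column $\mu$ becomes a polynomial of degree at most $2k\ell-\deg\mu$. Hence $\sum_j\ord_{t_j}D_\ell\le2k\ell(r_\ell(W)-1)-g_\ell(W)$, and
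\[
\beta_\ell(W)\le2k\ell\,(r_\ell(W)-1).
\]
Differentiating $\sum_\ell(r_\ell-1)q^\ell=(\rho_q-1)/(1-q)$ gives
\[
(1-q)\sum_\ell q^\ell\big(\ell(r_\ell-1)+(\ell+1)(r_{\ell+1}-1)\big)
=(1+q)\Big(\rho'_q+\frac{\rho_q-1}{1-q}\Big).
\]
Let $C$ be a largest fiber of $\xi_0$. Since $y(C)\le1$, we have $1/\eta_1\ge|C|$. By \eqref{eq:weights},
\[
\sum_iw_i\big(\rho_q(W_i)-1\big)=|V|-\frac1{\eta_1}\le|V|-|C|
\le|V|\ln\frac{|V|}{|C|}\le|V|\Ent(\xi_0)\ln2.
\]
Thus \eqref{eq:master} gives
\[
\frac{2e}{1+q}\le2k\Big(\Phi'(q)+\frac{|V|\Ent(\xi_0)\ln2}{1-q}\Big).
\]
Integrating over $(0,\frac12)$ and using \eqref{eq:integral}, we obtain
\[
2e\ln\tfrac32\le2k\,(1+\ln2)(\ln2)\,|V|\Ent(\xi_0).
\]
The claim follows because $(1+\ln2)(\ln2)/\ln\frac32<3$ and $\Ent(\xi_0)>0$. \qed

\subsection{Proof of Proposition \ref{prop:cube}}

Put $c=\lfloor\log_2(2n)\rfloor$ and split the rows of $A$ into $c$ groups of size at most $d-1$. Choose $v_i\ne0$ annihilated by the $i$th group, and scale the $v_i$ so that their $2^c$ subset sums are distinct. The sums over even subsets and the sums over odd subsets form disjoint sets of $2^{c-1}\le n$ points. Adding or removing $v_i$ is a bijection between them that preserves the functionals of the $i$th group. Padding both sets with the same points gives two different $n$-point clouds with equal data. \qed

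\subsection{Proof of Proposition \ref{prop:sharp}}

The construction is in the spirit of the one for unit distances in \cite{GST}. Let $m=cd$ and split the rows of a generic $A$ into $c$ groups, each of them a basis. Choose a vector $w$ annihilated by no row. Let $v_i$ be the vector such that the first $d-1$ rows of group $i$ annihilate $v_i$ and the last row annihilates $v_i+w$. Both $v_i$ and $v_i+w$ are nonzero.

On $V=\{0,1\}^c\times\{1,\dots,c\}$ define $x_{(\sigma,l)}=\sum_i\sigma_iv_i+lw$. For the first $d-1$ rows of group $i$, flipping $\sigma_i$ gives a collision matching that covers $V$. For the last row, raising $\sigma_i$ from $0$ to $1$ and $l$ to $l+1$ gives one that covers a fraction $1-1/c$ of $V$. So $2\sum_j|M_j|=(cd-1)|V|$, while $\Ent(x)\le c+\log_2c$. Let $c\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}

We repeat \S\ref{sec:ent} for maps $x$ all of whose differences $x_u-x_v$ are $2k$-sparse, using the curve
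\[
\gamma(s)=\Big(\frac1{s-1},\dots,\frac1{s-d}\Big)^\top.
\]
Step 1 preserves the sparsity of differences, since the systems there record which coordinates agree. Translation, scaling, setting $\epsilon=0$, renaming variables and restriction to a subset also preserve it. The coordinates of $\gamma(s)$ are again linearly independent, so Step 3 gives \eqref{eq:detect}.

Let $h_{uv}$ be the product of the factors $s-i$ over the support of $\bar x_u-\bar x_v$. Then Proposition \ref{prop:core}~ii) applies, and Step 4 gives \eqref{eq:ent} with $6k$ in place of $d$. Consequently \eqref{eq:set} holds with $6k$ in place of $d$ for $S\subset\Sigma_k$, and we conclude as in \S\ref{sec:main}. \qed

\subsection{Proof of Theorem \ref{thm:robust}}

The upper bound is the triangle inequality. For the lower bound, consider a fiber $Q$ of $a_j^\top$ on the support of $f$. Let $T_Q$ be the sum and $P_Q$ the maximum of $|f|$ on $Q$. Then $|\sum_{p\in Q}f(p)|\ge\max(2P_Q-T_Q,0)$. It suffices to prove
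\begin{equation}\label{eq:unmatched}
\sum_j\sum_Q\max(2P_Q-T_Q,0)\ge\big(m-d\log_2(2n)\big)\|f\|_1.
\end{equation}
Both sides are continuous and homogeneous in the numbers $|f(p)|$, so we may assume that these are positive even integers. We may also assume that the support has at least two points. Let $V$ consist of $|f(p)|$ copies of each $p$, and let $x$ send each copy to its point.

We match the copies over each $Q$. If $2P_Q\ge T_Q$, match all the other copies to copies of a heaviest point. Otherwise list the copies point by point and match position $i$ with position $i+T_Q/2$. In both cases matched copies belong to different points, and exactly $\max(2P_Q-T_Q,0)$ copies remain. So the left side of \eqref{eq:unmatched} equals $m|V|-2\sum_j|M_j|$, and Theorem \ref{thm:ent} proves \eqref{eq:unmatched}.

For the last assertion, let $f$ be the difference of the two multiplicity functions. Then $\sum_j\|\pi_jf\|_1\le4E$, and $\|f\|_1$ is twice the number of points in which the clouds differ. \qed

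\subsection{Proof of Theorem \ref{thm:alg}}

Arrange the coordinates as the leaves of a binary tree of depth $\lceil\log_2d\rceil$. For each leaf take the corresponding coordinate functional. For each internal node, with set of leaves $I$, take $m_I=|I|\lceil2\log_2(2n)\rceil$ generic functionals on $\bbH^I$. Nodes of equal depth have disjoint sets $I$, which gives the stated number of rows.

We compute the projection of the cloud to $\bbH^I$ for each node, starting from the leaves, where it is part of the data. At an internal node, the product of the supports found at its two children has at most $n^2$ points. Keep those points whose value under each of the node's $m_I$ functionals occurs in the corresponding data. The resulting set $C$ contains the true support.

We claim that $|C|<2n$. Otherwise choose $S\subset C$ with $|S|=2n$. Each of the node's functionals takes at most $n$ values on $S$, so $|S_j|\ge n$. Then \eqref{eq:set} gives $m_I<2|I|\log_2(2n)$, which is false.

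The data now give a linear system for the multiplicities on $C$. Its solution is unique by Theorem \ref{thm:main}, and Gaussian elimination finds it. \qed

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:generic}}

If the system has a solution with distinct $p_i$ over $\bbQ(z)$, clear its denominators and take $G=1$. Otherwise its solution space over $\bbQ(z)$ is covered by the finitely many subspaces $\{p_i=p_{i'}\}$ with $i\ne i'$. Since the field is infinite, it lies in one of them. The coordinates of that difference $p_i-p_{i'}$ are then $\bbQ(z)$-linear combinations of the equations. Let $G$ be a common denominator of the coefficients. Wherever $G\ne0$, every solution has $p_i=p_{i'}$, so the assertion holds vacuously. \qed

\subsection{Proof of Lemma \ref{lem:tight}}

Call $W$ tight if $y(W)=\rho(W)$. By submodularity, unions and intersections of tight sets are tight. Every $u$ lies in a tight set, since otherwise $y(u)$ could be increased. Let $T_u$ be the smallest one.

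Suppose that some $v\in T_u$ has $y(v)>y(u)$. Every tight set containing $u$ contains $v$, so moving a small amount from $y(v)$ to $y(u)$ preserves feasibility. It also increases the objective, which is impossible. Thus $y\le y(u)$ on $T_u$. The set $\{u:y(u)\le\eta\}$ is therefore the union of the sets $T_u$ over its elements, and it is tight. \qed

\end{document}
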